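# A DICHOTOMY FOR NEWTON'S METHOD AT STRONGLY REGULAR SOLUTIONS OF SUBANALYTIC VARIATIONAL INCLUSIONS OVER CONE REDUCIBLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Newton's method for $0\in f(x)+N_C(x)$, where $f$ is locally Lipschitz and subanalytic and $C$ is $C^2$-cone reducible at the solution. Strong regularity is known to give local superlinear convergence when $f$ is smooth, and also when there is no constraint. We prove that it does so for all $f$ with a prescribed value at the solution, using suitable limiting Jacobians and starting points in the active part of $C$, if and only if the critical cone is a subspace or a half-line. For every other critical cone we construct a piecewise quadratic $f$ with a strongly regular solution near which the method with limiting Jacobians cannot make two consecutive steps, unless it starts at the solution. If moreover $C$ is a convex polyhedron or the positive semidefinite cone, we construct a locally strictly monotone semialgebraic $f$ whose solution is strongly regular and hemistable, and for which this method enters a cycle of length two from every other nearby point.

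**Keywords:** variational inclusion; strong regularity; semistability; hemistability; subanalytic function; critical cone; Newton's method.

**Mathematics Subject Classification:** 49J53, 65K15, 90C33, 14P15.

## 1 Introduction

Since the work of Robinson [16], complementarity problems, optimality systems and equilibrium problems have commonly been written as

$$0\in f(x)+N_C(x), \tag{1}$$

where $N_C$ is the normal cone to a closed set $C\subset\mathbb R^n$. The usual nondegeneracy condition for a solution $x^*$ is strong regularity: after a small perturbation of the left-hand side, the solution exists, is locally unique, and is a Lipschitz function of the perturbation.

We take $f$ locally Lipschitz and subanalytic, and we consider the Newton iteration

$$0\in f(x_k)+\Delta f(x_k)(x_{k+1}-x_k)+\omega_k+N_C(x_{k+1}). \tag{2}$$

Here $\Delta f(x_k)$ belongs to the Clarke Jacobian of $f$ at $x_k$. The method is called exact when $\omega_k=0$.

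Strong regularity gives local superlinear convergence if only one of the two terms in (1) is nonsmooth. For smooth $f$ this is Josephy's theorem [12]. Bonnans [2] showed that two of its consequences, semistability and hemistability, are already enough. For $C=\mathbb R^n$, strong regularity makes the limiting Jacobians invertible, and Qi's theorem [15] applies to the method which uses them, provided $f$ is semismooth. Kummer [14] (see also [13]) showed that this last assumption cannot simply be dropped, by constructing a strongly regular Lipschitz equation on which Newton's method cycles. Bolte, Daniilidis and Lewis [1] proved that Lipschitz subanalytic functions are semismooth.

When both terms are nonsmooth, the usual theorems impose regularity on each partial linearization $f(x^*)+A(\cdot-x^*)+N_C$, with $A$ in a generalized Jacobian of $f$ at $x^*$. Izmailov, Kurennoy and Solodov [11] assume strong regularity of these maps. Cibulka, Dontchev and Geoffroy [5] assume metric regularity, and Cibulka, Dontchev and Kruger [6, Section 6.3] assume strong subregularity. For the Clarke Jacobian, the first hypothesis implies strong regularity of (1) itself [10].

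Gfrerer and Outrata [9] work with regularity of the whole inclusion, but their method is different, since it also linearizes the set-valued term. They give a smooth example on which (2) fails, necessarily at a solution which is not strongly regular. Cabuzel, Pietrus and Burnet [4] keep the method (2), and state that Bonnans' theorem holds for Lipschitz subanalytic $f$.

We ask whether regularity of (1) itself can be enough for (2), even in its strong form. For cone reducible sets, which include convex polyhedra and the second-order and semidefinite cones, the answer depends only on the critical cone $K$.

- If $K$ is a subspace or a half-line, strong regularity gives superlinear convergence, with suitable limiting Jacobians and a starting point in the active part of $C$ (Theorem 3.1).
- For every other $K$ there is a strongly regular piecewise quadratic problem on which the method with limiting Jacobians, started near $x^*$ but not at $x^*$, has no local iterate by the second step. A semialgebraic variant has this property even with the quadratic error terms $\omega_k$ allowed in [4] (Theorem 4.1).
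- In the latter case, if $C$ is a convex polyhedron or the semidefinite cone, adding hemistability and strict monotonicity does not restore convergence (Theorem 5.1).

The simplest instance of the last result has $C=\mathbb R^2_+$ and

$$f(s,t)=\begin{pmatrix}\min\big\{s,\ \max\{s-2t-2(s^2+t^2),\ -t+t^2+s|t|^{3/2}\}\big\}\\ s+t+s^2+t^2\end{pmatrix}.$$

The origin is strongly regular, and the subproblem at any other nearby point has exactly one solution. With limiting Jacobians, one step from any such point leads to a cycle $(\sigma,0)\mapsto(0,\sigma^2)\mapsto(\sigma,0)$ with $\sigma>0$. Thus Kummer's phenomenon occurs for semialgebraic data once a constraint is present. In particular, the convergence theorems of [4] do not hold as stated, and assuming strong regularity does not repair them.

The positive result is proved by arguments close to those of [2, 15]. To our knowledge, the two constructions and the resulting dichotomy are new.

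Section 2 contains the definitions and a test for strong regularity. Section 3 treats the convergent cases. Sections 4 and 5 give the two constructions.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B_\varepsilon(x)$ for a closed ball, $e_1,e_2$ for the first two coordinate vectors, and $Q^\circ$ for the polar of a cone $Q$. The cone $N_C(x)$ is the polar of the contingent cone $T_C(x)$, and is empty if $x\notin C$. A matrix $A$, not necessarily symmetric, is positive definite if $\langle Ad,d\rangle>0$ for all $d\neq0$.

### 2.1 Differentiability results

For a locally Lipschitz $f$, the set $\partial f(x)$ of limiting Jacobians consists of all limits of derivatives $f'(x_j)$ with $x_j\to x$. Its convex hull is the Clarke Jacobian $\partial^\circ f(x)$. Both maps are locally bounded and have closed graph. If near $x$ the function $f$ is a continuous selection of finitely many $C^1$ pieces, then each element of $\partial f(x)$ is the Jacobian of one of these pieces which is active at $x$ [17, Chapter 4].

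**Proposition 2.1** [1] *Let $f$ be Lipschitz and subanalytic near $x^*$. Then $f$ is directionally differentiable at $x^*$, and there are $\gamma>0$ and $c>0$ such that*

$$\|f(x)-f(x^*)-A(x-x^*)\|\le c\|x-x^*\|^{1+\gamma} \tag{3}$$

*for all $x$ near $x^*$ and all $A\in\partial^\circ f(x)$.*

The next statement is [7, Theorem 5.8], applied to each component of $f$.

**Proposition 2.2** *Let $f$ be locally Lipschitz and subanalytic, and let $x(\cdot)$ be an absolutely continuous curve. For almost every $\tau$, one has $(f\circ x)'(\tau)=Ax'(\tau)$ for all $A\in\partial^\circ f(x(\tau))$.*

### 2.2 Cone reducible sets

**Definition 2.1** *The closed set $C$ is reducible at $x^*\in C$ if there are a closed convex cone $Q$ and a local $C^2$ diffeomorphism $\Psi$, with $\Psi(0)=x^*$ and $\Psi'(0)=I$, such that for $\xi$ near $0$ one has $\Psi(\xi)\in C$ if and only if $\xi\in Q$.*

This is the $C^2$-cone reducibility of [3, Section 3.4.4], with the reducing submersion completed to a diffeomorphism. It implies $Q=T_C(x^*)$. For $v^*\in N_C(x^*)=Q^\circ$, put

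$$K=\{d\in Q:\langle v^*,d\rangle=0\},\qquad H=-\nabla^2\langle v^*,\Psi\rangle(0).$$

We call $K$ the critical cone. For a solution of (1) we always take $v^*=-f(x^*)$. For a convex polyhedron we take $\Psi$ to be a translation, so that $H=0$.

In all proofs we translate $x^*$ to $0$. We shall use the relations

$$N_C(\Psi(\xi))=\Psi'(\xi)^{-T}N_Q(\xi),\qquad N_Q(\xi)=Q^\circ\cap\xi^\perp\quad(\xi\in Q).$$

Consider a step of (2) from $x$, with matrix $A$ and error $\omega$, and put $b=f(x)-f(0)-Ax+\omega$. A point $z=\Psi(\zeta)$ near $0$ solves the subproblem if and only if $-G(\zeta)\in N_Q(\zeta)$, where

$$G(\zeta)=\Psi'(\zeta)^T\big(-v^*+A\Psi(\zeta)+b\big)=-v^*+(A+H)\zeta+b+o(\|\zeta\|). \tag{4}$$

The remainder estimate holds as $(\zeta,b)\to0$, uniformly for bounded $A$.

We shall also change basis, replacing $(f,C)$ by $(T^Tf(T\,\cdot),T^{-1}C)$ with $T$ invertible. This transforms Newton sequences into Newton sequences. It preserves reducibility, monotonicity and the three properties defined next.

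### 2.3 Strongly regular, semistable and hemistable solutions

**Definition 2.2** *A solution $x^*$ of (1) is*

- *strongly regular if, for $r$ near $0$, the inclusion $r\in f(x)+N_C(x)$ has a unique solution in a fixed neighborhood of $x^*$, and this solution is Lipschitz in $r$;*
- *semistable if, for $r$ near $0$, the solutions of that inclusion near $x^*$ satisfy $\|x-x^*\|=O(\|r\|)$;*
- *hemistable if, for all $x$ near $x^*$ and all $A\in\partial^\circ f(x)$, the inclusion $0\in f(x)+A(z-x)+N_C(z)$ has a solution $z$ which tends to $x^*$ as $x\to x^*$.*

The last two notions are those of [2, 4]. Clearly a strongly regular solution is semistable.

In the next two lemmas, $f$ is locally Lipschitz, $C$ is reducible at the solution $0$, and $\tilde f(\xi)=\Psi'(\xi)^Tf(\Psi(\xi))$. The use of invariance of domain is borrowed from Kummer's inverse function theorem (see [13]).

**Lemma 2.1** *The solution $0$ is strongly regular if and only if there is $\kappa>0$ such that*

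$$\|\xi-\bar\xi\|\le\kappa\,\|\tilde f(\xi)+v-\tilde f(\bar\xi)-\bar v\| \tag{5}$$

*for all $(\xi,v)$ and $(\bar\xi,\bar v)$ in $\operatorname{graph}N_Q$ near $(0,v^*)$.*

**Proof:** The formulas $x=\Psi(\xi)$ and $\Psi'(\xi)^Tr=\tilde f(\xi)+v$ define a homeomorphism from a neighborhood of $(0,v^*)$ in $\operatorname{graph}N_Q$ onto a neighborhood of $(0,0)$ in $\operatorname{graph}(f+N_C)$. As two points tend to the reference point,

$$\tilde f(\xi)+v-\tilde f(\bar\xi)-\bar v=\Psi'(\xi)^T(r-\bar r)+o(\|x-\bar x\|). \tag{6}$$

So (5) is equivalent to a local estimate $\|x-\bar x\|\le\kappa'\|r-\bar r\|$. Strong regularity implies this estimate.

Conversely, the estimate makes $(x,r)\mapsto r$ injective near $(0,0)$. The map $(\xi,v)\mapsto\xi+v$ is a homeomorphism from $\operatorname{graph}N_Q$ onto $\mathbb R^n$. By invariance of domain, the values of $r$ therefore cover a neighborhood of $0$, and strong regularity follows. □

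**Lemma 2.2** *Suppose that $0$ is not strongly regular. Then there are points $x_j\ne\bar x_j$ tending to $0$ such that, with $h_j=\|x_j-\bar x_j\|$, the limits*

$$d=\lim\frac{x_j-\bar x_j}{h_j},\qquad a=\lim\frac{f(x_j)-f(\bar x_j)}{h_j}$$

*exist, $\langle d,e_1\rangle\ge0$, and the following hold.*

*(i) $\langle a+Hd,d\rangle\le0$. If $C$ is convex, also $\langle a,d\rangle\le0$.*

*(ii) If $x_j\neq0$ for large $j$, every cluster point $u$ of $x_j/\|x_j\|$ lies in $K$ and satisfies $\langle a+Hd,u\rangle\le0$.*

**Proof:** Take pairs $(\xi_j,v_j)$, $(\bar\xi_j,\bar v_j)$ tending to $(0,v^*)$ which violate (5) with $\kappa=j$. Let $(x_j,r_j)$, $(\bar x_j,\bar r_j)$ be the corresponding points of $\operatorname{graph}(f+N_C)$. We pass to a subsequence on which the limits exist, and exchange the two points if $\langle d,e_1\rangle<0$.

Since $\tilde f(\xi_j)-\tilde f(\bar\xi_j)=h_j(a+Hd)+o(h_j)$, we have

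$$(v_j-\bar v_j)/h_j\to-(a+Hd).$$

Monotonicity of $N_Q$ gives the first inequality in (i). By (6), $r_j-\bar r_j=o(h_j)$, so for convex $C$ the monotonicity of $N_C$ gives the second.

For (ii), the relations $\xi_j\in Q$ and $\langle v_j,\xi_j\rangle=0$ give $u\in K$. Moreover $\langle v_j-\bar v_j,\xi_j\rangle=-\langle\bar v_j,\xi_j\rangle\ge0$. Divide by $h_j\|\xi_j\|$ and pass to the limit. □

## 3 Convergence analysis when the critical cone is a subspace or a half-line

Strong regularity says nothing about $f$ away from the active part of $C$, that is, away from

$$W_\varepsilon=\{x\in C\cap B_\varepsilon(x^*):\ N_C(x)\cap B_\varepsilon(v^*)\neq\emptyset\}.$$

We therefore start the method in $W_\varepsilon$. For convex $C$, the projection of $x-f(x)$ onto $C$ lies in $W_\varepsilon$ whenever $x$ is close to $x^*$. We include a third case in the theorem, which shows that the failures described later cannot occur at a minimizer over a polyhedron.

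**Theorem 3.1** *Let $C$ be reducible at $x^*$, let $f$ be Lipschitz and subanalytic near $x^*$, and let $x^*$ be a strongly regular solution of (1). Assume one of the following:*

*(i) $K$ is a subspace;*

*(ii) $K$ is a half-line;*

*(iii) $C$ is a convex polyhedron, $f=\nabla\varphi$, and $x^*$ is a local minimizer of $\varphi$ on $C$.*

*Then there are $\varepsilon,\varepsilon',c>0$ and sets $\mathcal A(x)\subset\partial^\circ f(x)$, for $x\in W_\varepsilon\setminus\{x^*\}$, with these properties.*

*(a) $\mathcal A(x)$ contains a limiting Jacobian, and contains $f'(x)$ whenever this derivative exists. In case (ii), $\mathcal A(x)=\partial^\circ f(x)$.*

*(b) Let $x_k\in W_\varepsilon\setminus\{x^*\}$ and $\Delta f(x_k)\in\mathcal A(x_k)$. If $\|x_k-x^*\|$ and $\|\omega_k\|$ are small enough, then (2) has a solution in $B_{\varepsilon'}(x^*)$. Every such solution lies in $W_\varepsilon$ and satisfies, with $\gamma$ as in (3),*

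$$\|x_{k+1}-x^*\|\le c\big(\|x_k-x^*\|^{1+\gamma}+\|\omega_k\|\big).$$

*In particular, with these choices, the exact method started in $W_\varepsilon$ close to $x^*$ either reaches $x^*$ or converges to it with order at least $1+\gamma$.*

**Proof:** In case (i), let $P$ be the orthogonal projection onto $K$, and let $\mathcal A(x)$ consist of those $A\in\partial^\circ f(x)$ for which

$$\|P(A+H)d\|\ge c_0\|d\|\qquad(d\in K). \tag{7}$$

In cases (ii) and (iii) we require instead

$$\langle(A+H)d,d\rangle\ge c_0\|d\|^2\qquad(d\in K). \tag{8}$$

We first prove (a) for a suitable $c_0>0$ and small $\varepsilon$.

*Case (i).* Here $Q=K\oplus(Q\cap K^\perp)$, and $\langle v^*,\cdot\rangle$ is negative on the unit vectors of $Q\cap K^\perp$. Hence, for $v$ near $v^*$,

$$v\in N_Q(\xi)\iff \xi\in K\ \text{ and }\ v\in K^\perp. \tag{9}$$

In particular, the points of $W_\varepsilon$ have the form $x=\Psi(\xi)$ with $\xi\in K$. Taking $v=-(I-P)\tilde f(\xi)$ and $\bar v=-(I-P)\tilde f(\bar\xi)$ in (5), we get

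$$\|\xi-\bar\xi\|\le\kappa\|P\tilde f(\xi)-P\tilde f(\bar\xi)\|$$

for $\xi,\bar\xi\in K$ near $0$.

Call $A\in\partial^\circ f(\Psi(\xi))$ tangential if the restriction of $f\circ\Psi$ to $K$ is differentiable at $\xi$, with derivative $d\mapsto A\Psi'(\xi)d$. For such $A$, the derivative of $P\tilde f|_K$ at $\xi$ is $P(A+H)|_K+o(1)$ as $\xi\to0$. So tangential matrices satisfy (7) with $c_0=1/(2\kappa)$.

The derivative $f'(x)$ is tangential when it exists. Apply Proposition 2.2 along the images of the coordinate lines of $K$, and use the theorems of Fubini and Rademacher. For almost every $\xi\in K$ near $0$, all elements of $\partial^\circ f(\Psi(\xi))$ are then tangential. Since $\partial f$ is locally bounded with closed graph, passing to the limit gives a limiting Jacobian satisfying (7) at every point of $W_\varepsilon$.

*Case (ii).* Write $K=\mathbb R_+w$ with $\|w\|=1$, and put $q=f'(0;w)+Hw$. We claim that $\langle q,w\rangle>0$. Otherwise $q\in K^\circ=T_{Q^\circ}(v^*)$, so there are $v_\tau\in Q^\circ$ with $v_\tau=v^*+\tau q+o(\tau)$ as $\tau\downarrow0$. Applying (5) to $(\tau w,v^*)$ and $(0,v_\tau)$ gives $\tau\le o(\tau)$, which is impossible.

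If $(\xi,v)\in\operatorname{graph}N_Q$ tends to $(0,v^*)$ with $\xi\ne0$, then $\langle v,\xi\rangle=0$ forces $\xi/\|\xi\|\to w$. Thus $x/\|x\|\to w$ uniformly on $W_\varepsilon\setminus\{0\}$ as $\varepsilon\to0$. By (3), $Aw\to f'(0;w)$ uniformly for $A\in\partial^\circ f(x)$. So all these matrices satisfy (8) with $c_0=\langle q,w\rangle/2$.

*Case (iii).* The cone $Q$ has finitely many generators. Those on which $\langle v^*,\cdot\rangle$ is negative keep this property when $v^*$ is replaced by a nearby vector. Hence $W_\varepsilon\subset K$.

Strong regularity at a local minimizer implies uniform quadratic growth [8]. That is, for some $c_0>0$,

$$\varphi(\bar x)\ge\varphi(x)+\langle r,\bar x-x\rangle+\tfrac{c_0}2\|\bar x-x\|^2$$

whenever $x,\bar x\in C$ and $r\in f(x)+N_C(x)$ are near $0$. For $x\in K$ we may take $r=f(x)+v^*$. Exchanging $x$ and $\bar x$ and adding, we obtain $\langle f(x)-f(\bar x),x-\bar x\rangle\ge c_0\|x-\bar x\|^2$ on $K$ near $0$. So (8) holds for $f'(x)$ when it exists, and for tangential matrices at relative interior points of $K$. We conclude as in case (i).

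*Proof of (b).* By (3), the vector $b$ in (4) is $O(\|x_k\|^{1+\gamma}+\|\omega_k\|)$. Take $\varepsilon_1$ and $\|b\|$ so small that the remainder in (4) has norm at most $c_0\|\zeta\|/4$ on $B_{\varepsilon_1}(0)$.

Suppose that (7) holds. By (9), for small $\varepsilon_1$ the subproblem is the equation $PG(\zeta)=0$ with $\zeta\in K$. All its solutions in $B_{\varepsilon_1}(0)$ satisfy $\|\zeta\|\le2\|b\|/c_0$. The map $\zeta\mapsto\zeta-(P(A+H)|_K)^{-1}PG(\zeta)$ sends the ball of this radius in $K$ into itself. Brouwer's theorem gives a solution.

Suppose that (8) holds. On unit vectors $d\in Q$ close to $K$ we have $\langle(A+H)d,d\rangle\ge c_0/2$. On the other unit vectors of $Q$, the number $-\langle v^*,d\rangle$ has a positive lower bound. Hence, for small $\varepsilon_1$,

$$\langle G(\zeta),\zeta\rangle\ge\tfrac{c_0}4\|\zeta\|^2-\|b\|\,\|\zeta\|\qquad(\zeta\in Q\cap B_{\varepsilon_1}(0)).$$

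The variational inequality for the continuous map $G$ on the compact convex set $Q\cap B_{\varepsilon_1}(0)$ has a solution. Each solution satisfies $\langle G(\zeta),\zeta\rangle\le0$, and hence $\|\zeta\|\le4\|b\|/c_0<\varepsilon_1$. These solutions are therefore exactly the solutions of the subproblem in $B_{\varepsilon_1}(0)$.

In both cases choose $\varepsilon'$ with $B_{\varepsilon'}(0)\subset\Psi(B_{\varepsilon_1}(0))$. We obtain $\|x_{k+1}\|=O(\|b\|)$. Finally $v^*-Ax_{k+1}-b\in N_C(x_{k+1})$, so $x_{k+1}\in W_\varepsilon$. □

## 4 Breakdown of the exact and inexact methods for all other critical cones

Both counterexamples come from one family of functions. Its Jacobians are uniformly positive definite outside a conical region around $e_2$. Inside this region they degenerate in the direction $e_1$. The region is too narrow for this to destroy strong regularity, but the linearization (2) extends the degenerate Jacobian to all of $C$.

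Let $n\ge2$. Write $x=(s,t,y)$ and $d=(d_1,d_2,d_3)$, with $y,d_3\in\mathbb R^{n-2}$; these components are omitted if $n=2$. Fix a rational $\gamma\in(0,1]$ and a $C^1$ function $Z$ with

$$Z(0)=0,\qquad\nabla Z(0)=(-\delta,-1,0),\qquad\delta\ge0.$$

Put

$$p(x)=t+\|x\|^{1+\gamma},\qquad L(x)=s,\qquad R(x)=s-2p(x)+\|y\|_\infty,$$

$$g(x)=\big(\min\{L(x),\max\{R(x),Z(x)\}\},\ \ s+p(x),\ \ y\big). \tag{10}$$

The function $g$ is a continuous selection of $C^1$ pieces. The *inner* piece has first component $Z$. The *outer* pieces have first component $s$ or $s-2p(x)+\langle\beta,y\rangle$, where $\beta$ is plus or minus a coordinate vector. Let

$$S=\{R\le Z\le L\},\qquad E=\{x\in S:\ Z(x)=R(x)\text{ or }Z(x)=L(x)\}.$$

Near a point outside $S$, only outer pieces are needed to represent $g$. Near a point of $S\setminus E$, $g$ is the inner piece. We consider these sets only near $0$. There $L-Z$ and $R-Z$ are strictly increasing in $s$, so $E$ has measure zero.

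A matrix is *outer at $x$* if it is a convex combination of the Jacobians at $x$ of active outer pieces. It is *inner at $x$* if $x\in S$ and it is the Jacobian of the inner piece. Thus:

> (P) Every element of $\partial g(x)$ is outer or inner. If $x\notin E$, the same holds for every element of $\partial^\circ g(x)$.

On $S$ we have $-(1+\delta)s\le t+o(\|x\|)$ and $(1+\delta)s+\|y\|_\infty\le t+o(\|x\|)$. So $|s|\le t+o(\|x\|)$ and $\|y\|_\infty\le2t+o(\|x\|)$, which gives

$$\|x\|\le2nt\qquad\text{for }x\in S\text{ near }0. \tag{11}$$

At the origin, the Jacobians of the outer pieces map $d$ to

$$(d_1,\ d_1+d_2,\ d_3)\qquad\text{or}\qquad(d_1-2d_2+\langle\beta,d_3\rangle,\ d_1+d_2,\ d_3).$$

Their quadratic forms are $\|d\|^2+d_1d_2$ and $\|d\|^2-d_1d_2+d_1\langle\beta,d_3\rangle$. Both are at least $(1-1/\sqrt2)\|d\|^2$. Let $\mathcal B$ be the convex hull of these matrices. The Jacobian of the inner piece at the origin is given by $B_Zd=(-\delta d_1-d_2,\ d_1+d_2,\ d_3)$. We have

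$$\langle Bd,d\rangle\ge\tfrac14\|d\|^2\quad(B\in\mathcal B),\qquad\langle B_Zd,d\rangle=d_2^2+\|d_3\|^2-\delta d_1^2. \tag{12}$$

**Lemma 4.1** *There is $\delta_0\in(0,1)$, depending only on $n$, such that the following holds for $\delta\le\delta_0$. Let $x_j\neq\bar x_j$ tend to $0$, put $h_j=\|x_j-\bar x_j\|$, and assume that*

$$\frac{x_j-\bar x_j}{h_j}\to d,\qquad\frac{g(x_j)-g(\bar x_j)}{h_j}\to a,\qquad d_1\ge0,\qquad\langle a,d\rangle\le0.$$

*Then $x_j\ne0$ for large $j$, and $\langle a,u\rangle>0$ for every cluster point $u$ of $x_j/\|x_j\|$. If $\delta=0$, then also $d=e_1$.*

**Proof:** At almost every point of the segment $[\bar x_j,x_j]$, the derivative of $g$ along the segment is that of one of the pieces. Let $\theta_j$ be the proportion of the segment on which it is that of an outer piece. Almost every remaining point lies in $S$. Integrating and passing to a subsequence, we get $\theta_j\to\theta$ and

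$$a=\theta Bd+(1-\theta)B_Zd\quad\text{with }B\in\mathcal B.$$

The argument below applies to a further subsequence of any subsequence, so this loses no generality. By (12),

$$\theta/4+(1-\theta)(d_2^2+\|d_3\|^2-\delta d_1^2)\le0.$$

Hence $\theta\le4\delta$ and $d_2^2+\|d_3\|^2\le\delta$. Since $d_1\ge0$, we get $\|d-e_1\|\le\sqrt{2\delta}$, which proves the last assertion. We also get $\|a-e_2\|\le c_1\sqrt\delta$ with an absolute constant $c_1$.

Take $\delta_0\le(16n)^{-2}$. For large $j$, we have $\theta_j\le5\delta_0$, and the coordinate $t$ varies by at most $2\sqrt{\delta_0}\,h_j$ along the segment. Let $m_j$ be the point of $S\cap[\bar x_j,x_j]$ nearest to $x_j$, and let $t_j$ be its second coordinate. Then $\|x_j-m_j\|\le5\delta_0h_j$. The segment also contains a point $\bar m_j\in S$ with $\|m_j-\bar m_j\|\ge h_j/2$. By (11),

$$h_j/2\le\|m_j\|+\|\bar m_j\|\le4nt_j+4n\sqrt{\delta_0}\,h_j.$$

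So $h_j\le16nt_j$, and $\|x_j-m_j\|\le80n\delta_0t_j\le t_j/2$.

It follows that $\langle x_j,e_2\rangle\ge t_j/2>0$ and $\|x_j\|\le3nt_j$. Therefore

$$\langle a,u\rangle\ge\frac1{6n}-c_1\sqrt{\delta_0},$$

which is positive if $\delta_0$ is small enough. □

**Theorem 4.1** *Let $C$ be reducible at $x^*$, let $v^*\in N_C(x^*)$, and suppose that $K$ is neither a subspace nor a half-line. Let $\gamma\in(0,1]$ be rational. There are a piecewise $C^1$ semialgebraic function $f$ with $f(x^*)=-v^*$, piecewise quadratic if $\gamma=1$, and a set $E$ of measure zero, with these properties.*

*(a) $x^*$ is a strongly regular solution of (1).*

*(b) For all $M\ge0$ and $\alpha>\gamma$ there is $\varepsilon>0$ such that no points $x_0\ne x^*$, $x_1$, $x_2$ of $B_\varepsilon(x^*)$ satisfy (2) for $k=0,1$ with*

$$\|\omega_k\|\le M\big(\|x_{k+1}-x_k\|^{1+\alpha}+\|x_k-x^*\|^{1+\alpha}\big), \tag{13}$$

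*provided that $\Delta f(x_0)\in\partial f(x_0)$ or $x_0\notin E$.*

**Proof:** The span of $K$ has dimension at least two and differs from $K$. Its unit sphere is connected, so $K$ has a relative boundary point $w_1\neq0$. Take a linear form $\nu$ which is nonnegative on $K$, vanishes at $w_1$, and does not vanish on all of $K$. Choose $w_2\in K$ with $\nu(w_2)=1$, and complete $w_1,w_2$ to a basis by vectors of $\ker\nu$. In this basis,

$$e_1,e_2\in K\subset\{d:\ d_2\ge0\}. \tag{14}$$

Take $\delta=\delta_0$ and $Z(x)=-\delta s-t$ in (10), and define

$$f(x)=-v^*-Hx+g(x).$$

*Proof of (a).* If $0$ were not strongly regular, Lemma 2.2 would give sequences along which the difference quotients of $g$ tend to $a+Hd$. By part (i) of that lemma, Lemma 4.1 applies to them. It gives $\langle a+Hd,u\rangle>0$, contradicting part (ii).

*Proof of (b).* Write the matrix used at $x$ as $A=-H+J$, with $J\in\partial^\circ g(x)$, and put $\rho=\gamma\|x\|^{1+\gamma}$. Since $p(x)-\langle\nabla p(x),x\rangle=-\rho$, inspection of the pieces gives

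$$g(x)-Jx=\begin{cases}-\rho Be_2&\text{if }J\text{ is outer},\\-\rho e_2&\text{if }J\text{ is inner}.\end{cases}$$

Here $B\in\mathcal B$ is the convex combination of Jacobians at the origin with the same weights as $J$.

Consider any family of single steps $x^{(j)}\mapsto z^{(j)}=\Psi(\zeta_j)$ satisfying (13), where $x^{(j)}\neq0$ and both points tend to $0$. Assume that the matrices $J_j$ are all outer or all inner. Put $h_j=\|\zeta_j\|+\rho_j>0$. By (13), the error terms are $o(h_j)$. Along a subsequence,

$$\zeta_j/h_j\to d,\qquad\rho_j/h_j\to\mu\ge0,\qquad\|d\|+\mu=1.$$

Let $v_j=-G(\zeta_j)\in N_Q(\zeta_j)$, with $G$ formed for the $j$-th step. By (4), along a further subsequence, $(v^*-v_j)/h_j$ tends to

$$q=B(d-\mu e_2)\ \text{ with }B\in\mathcal B\quad\text{(outer case)},\qquad q=B_Zd-\mu e_2\quad\text{(inner case)}.$$

From $\langle v_j,\zeta_j\rangle=0$ we get $d\in K$. For $w\in K$ we have $\langle v^*-v_j,w\rangle=-\langle v_j,w\rangle\ge0$. Also $\langle v^*-v_j,\zeta_j\rangle=\langle v^*,\zeta_j\rangle\le0$. Thus

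$$d\in K,\qquad\langle q,w\rangle\ge0\quad(w\in K),\qquad\langle q,d\rangle\le0. \tag{15}$$

In the inner case,

$$q=(-\delta d_1-d_2,\ d_1+d_2-\mu,\ d_3).$$

By (14) and (15), the numbers $q_1,q_2,d_2$ are nonnegative. But

$$q_1+\delta q_2=-(1-\delta)d_2-\delta\mu,$$

so $d_2=\mu=0$. Then $q_1=-\delta d_1$ and $q_2=d_1$ force $d_1=0$. Finally $\langle q,d\rangle\le0$ gives $d_3=0$. This contradicts $\|d\|+\mu=1$. Hence a small enough ball contains no step with an inner matrix from a nonzero point.

In the outer case, (15) with $w=\mu e_2$ gives $\langle B(d-\mu e_2),d-\mu e_2\rangle\le0$. By (12), $d=\mu e_2$, and so $\mu=1/2$. This holds for all subsequences, so $z^{(j)}=\rho_je_2+o(\rho_j)$. At these points

$$R=-2\rho_j+o(\rho_j),\qquad Z=-\rho_j+o(\rho_j),\qquad L=o(\rho_j).$$

Hence, in a small enough ball, a step with an outer matrix from a nonzero point ends at a nonzero point of $S\setminus E$. There the only available matrix is inner.

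By (P), the first step is inner or outer. So either the first or the second step is impossible within the ball. □

The proof shows that $x^*$ is not hemistable. Thus the implication from strong regularity to hemistability, valid for smooth $f$, fails for piecewise quadratic $f$. The choice $\gamma=1/2$, $\alpha=1$ covers the quadratic error terms of [4, Theorem 4.1].

**Corollary 4.1** *Let $C$ be reducible at $x^*$ and let $v^*\in N_C(x^*)$. The following are equivalent.*

*(a) $K$ is a subspace or a half-line.*

*(b) Let $f$ be any locally Lipschitz subanalytic function with $f(x^*)=-v^*$ for which $x^*$ is strongly regular, and let $U$ be any neighborhood of $x^*$. Then, for small $\varepsilon$, every $x_0\in W_\varepsilon$ starts an exact Newton sequence with limiting Jacobians which stays in $U$ and converges to $x^*$.*

*When they hold, the sequence can be chosen to reach $x^*$ or to converge superlinearly.*

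**Proof:** Theorem 3.1 shows that (a) implies (b), and gives the rate. Suppose that (a) fails, and take $w\in K\setminus\{0\}$. For small $\tau>0$, the point $\Psi(\tau w)$ lies in $W_\varepsilon\setminus\{x^*\}$. Theorem 4.1 with $M=0$ then contradicts (b). □

## 5 Cycles at hemistable solutions of monotone inclusions

In Theorem 4.1 the subproblems lose their local solutions. We now show that the method can also fail when each subproblem has exactly one solution and this solution is close to $x^*$.

Let $C$ be convex and let $v^*\in N_C(x^*)$. We use the following condition on the faces of $C$.

> (F) There are vectors $w_1\ne0$, $w_2$ and $\nu$ such that $x^*+w_i\in C$ and $\langle v^*,w_i\rangle=0$ for $i=1,2$, while $v^*-\nu\in N_C(x^*)$ and $\langle\nu,w_1\rangle=0<\langle\nu,w_2\rangle$.

**Remark 5.1** In the following two situations, (F) holds whenever $K$ is neither a subspace nor a half-line.

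- Let $C$ be a convex polyhedron. Take small positive multiples of the $w_1,w_2,\nu$ from the proof of Theorem 4.1. Since $-\nu\in K^\circ=Q^\circ+\mathbb Rv^*$, we have $v^*-\tau\nu\in Q^\circ$ for small $\tau>0$.
- Let $C$ be the positive semidefinite cone. Diagonalize $x^*$ and $v^*$ simultaneously. Put $I=\{i:v^*_{ii}=0\}$ and $I_0=\{i\in I:x^*_{ii}=0\}$. The cone $K$ is a subspace if $I_0=\emptyset$, and a half-line if $I=I_0$ is a singleton. Otherwise there are distinct $i\in I$ and $j\in I_0$. Take for $w_1$ the $i$-th diagonal matrix unit, and for $w_2$ and $\nu$ the $j$-th.

**Theorem 5.1** *Let $C$ be closed, convex and reducible at $x^*$, let $v^*\in N_C(x^*)$, and assume (F). For every $\lambda>0$ there are a piecewise $C^1$ semialgebraic function $f$ with $f(x^*)=-v^*$, and a set $E$ of measure zero, with these properties.*

*(a) $x^*$ is strongly regular, semistable and hemistable, and (3) holds with $\gamma=1$.*

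*(b) $f$ is strictly monotone near $x^*$. For $x\neq x^*$ near $x^*$, every element of $\partial^\circ f(x)$ is positive definite, and the corresponding exact subproblem has exactly one solution.*

*(c) Let $x_0\ne x^*$ be near $x^*$, and suppose that $\Delta f(x_0)\in\partial f(x_0)$ or $x_0\notin E$. Then the exact iterate $x_1$ equals $x^*+\sigma w_1$ or $x^*+\sigma^2w_2$, where $\sigma>0$ tends to $0$ as $x_0\to x^*$.*

*(d) For small $\sigma>0$ and all choices in the Clarke Jacobian, the exact method maps*

$$x^*+\sigma w_1\ \longmapsto\ x^*+\sigma^2w_2\ \longmapsto\ x^*+\lambda\sigma w_1.$$

*Consequently, the sequences in (c) have period two from $x_1$ on if $\lambda=1$. If $\lambda<1$, they converge to $x^*$, but not superlinearly. If $\lambda>1$, they leave a fixed neighborhood of $x^*$.*

**Proof:** Complete $w_1,w_2$ to a basis by vectors orthogonal to $\nu$. After the change of basis, $e_1,e_2\in C$, the vector $v^*$ is orthogonal to both, and $v^*-\mu e_2\in N_C(0)$ for all small $\mu\ge0$. By convexity,

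$$v^*-\mu e_2\in N_C\big((\sigma,\tau,0)\big)\quad\text{for all small }\sigma,\tau,\mu\ge0\text{ with }\mu\tau=0. \tag{16}$$

In (10) take $\gamma=1$ and

$$Z(x)=-t+\lambda t^2+s|t|^{3/2},$$

so that $\delta=0$. Define $f=-v^*+g$.

*Strong regularity.* For $w\in K$ and small $h>0$ we have

$$0\ge\langle v^*,\Psi(hw)\rangle=-\tfrac12h^2\langle Hw,w\rangle+o(h^2).$$

So $\langle Hw,w\rangle\ge0$ on $K$. For $\xi=\Psi^{-1}(he_1)\in Q$ we have

$$0=\langle v^*,\Psi(\xi)\rangle=\langle v^*,\xi\rangle-\tfrac12h^2\langle He_1,e_1\rangle+o(h^2).$$

Since $\langle v^*,\xi\rangle\le0$, this gives $\langle He_1,e_1\rangle\le0$. Thus $e_1\in K$ minimizes $\langle Hw,w\rangle$ over $K$, and hence $\langle He_1,u\rangle\ge0$ for all $u\in K$.

Suppose that $0$ is not strongly regular, and take the sequences of Lemma 2.2. As $C$ is convex, $\langle a,d\rangle\le0$. Lemma 4.1 gives $d=e_1$ and $\langle a,u\rangle>0$. Then $\langle a+Hd,u\rangle>0$, contrary to Lemma 2.2(ii). So $0$ is strongly regular, and therefore semistable. Each piece of $g$ satisfies (3) with $\gamma=1$, and hence so does $f$.

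*Monotonicity.* By (12), outer matrices are positive definite near $0$. Let $J$ be inner at $x\neq0$, so that $t>0$ by (11). Its $(1,1)$ entry is $t^{3/2}$. By (11), all other entries differ from those of $B_Z$ by $O(t)$. With $d'=(d_2,d_3)$, we obtain

$$\begin{aligned}\langle Jd,d\rangle&\ge t^{3/2}d_1^2+\|d'\|^2-O(t)\big(|d_1|\,\|d'\|+\|d'\|^2\big)\\&\ge\big(t^{3/2}-O(t^2)\big)d_1^2+\tfrac12\|d'\|^2.\end{aligned}$$

This is positive for small $t$ and $d\ne0$. So all Clarke Jacobians at small $x\ne0$ are positive definite. Integration along segments shows that $f$ is strictly monotone near $0$. Since $N_C$ is monotone, each subproblem at such an $x$ has at most one solution.

*The Newton steps.* Fix a small $x=(s,t,y)\ne0$ and put $\rho=\|x\|^2$. We evaluate the linearizations of the pieces at $z=(\sigma,\tau,0)$. Their last $n-2$ components vanish. Their common second component is

$$\ell(z)=(1+2s)\sigma+(1+2t)\tau-\rho.$$

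For the outer pieces, the first component is

$$\ell_L(z)=\sigma\qquad\text{or}\qquad\ell_R(z)=3\sigma-2\ell(z).$$

If $x\in S$, the first component for the inner piece is

$$\ell_Z(z)=t^{3/2}(\sigma-\bar\sigma)+\frac{\partial Z}{\partial t}(x)\,\tau,\qquad\bar\sigma=\lambda\sqrt t+\tfrac32s.$$

By (16), a small $z$ solves the subproblem if the first component of the chosen linearization vanishes at $z$ and

$$\sigma\ge0,\qquad\tau\ge0,\qquad\ell(z)\ge0,\qquad\tau\,\ell(z)=0. \tag{17}$$

For every outer matrix, the solution is therefore

$$z^{\rm out}=\Big(0,\ \frac{\rho}{1+2t},\ 0\Big).$$

For the inner matrix it is

$$z^{\rm in}=(\bar\sigma,\ 0,\ 0).$$

Indeed, (11) gives $\bar\sigma\ge\lambda\sqrt t/2>\rho/(1+2s)$ for small $x\in S\setminus\{0\}$, so $z^{\rm in}$ satisfies (17). Together with (P), this proves (c).

For small $\sigma>0$, the point $(\sigma,0,0)$ is outside $S$ by (11), so it is mapped to $(0,\sigma^2,0)$. At the latter point $R<Z<L$, so it is mapped to $(\lambda\sigma,0,0)$. This proves (d).

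*Hemistability.* At $x=0$, the point $z=0$ solves every subproblem. It remains to treat $x\in S\setminus\{0\}$ with a convex combination of inner and outer matrices. Consider the polygonal path from $z^{\rm out}$ through $(\rho/(1+2s),0,0)$ to $z^{\rm in}$. All its points satisfy (17). At its ends,

$$\ell_L(z^{\rm out})=\ell_R(z^{\rm out})=0,\qquad\ell_Z(z^{\rm out})<0,$$

$$\ell_L(z^{\rm in})=\bar\sigma>0,\qquad\ell_R(z^{\rm in})=(1-4s)\bar\sigma+2\rho>0,\qquad\ell_Z(z^{\rm in})=0.$$

So every convex combination of $\ell_L,\ell_R,\ell_Z$ vanishes somewhere on the path, and that point solves the subproblem. The path shrinks to $0$ as $x\to0$. This completes the proofs of (a) and (b). □

**Remark 5.2**

- For $\lambda<1$, the example satisfies the hypotheses of Theorems 3.1 and 4.1 of [4], with $\omega_k=0$, and contradicts their conclusions. For $\lambda=1$, it does the same for Theorems 3.2 and 4.2 of [4], with zero perturbation. Those proofs use (3) with the moving base point $x_{k+1}$ in place of $x^*$, and with a constant independent of that point. No such constant need exist: for $f=|\cdot|$, base point $-h$ and $x=h$, the left-hand side of (3) is $2h$.
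- There is no conflict with [6, 11]. All small points $\sigma e_1$, $\sigma\ge0$, solve the partial linearization with matrix $B_Z\in\partial f(0)$, so their hypotheses fail. Theorem 5.1 shows that these hypotheses cannot be replaced by strong regularity of (1), even for monotone semialgebraic data.
- Theorems 4.1 and 5.1 cover every nearby starting point other than $x^*$ when limiting Jacobians are used, and almost every one when arbitrary Clarke Jacobians are used. We make no claim about the convergence of a sequence which starts in the null set $E$ with a matrix that is not a limiting Jacobian.

## References

[1] Bolte, J.; Daniilidis, A.; Lewis, A.S. (2009) "Tame functions are semismooth", *Math. Program.* **117**: 5–19.

[2] Bonnans, J.F. (1994) "Local analysis of Newton-type methods for variational inequalities and nonlinear programming", *Appl. Math. Optim.* **29**: 161–186.

[3] Bonnans, J.F.; Shapiro, A. (2000) *Perturbation Analysis of Optimization Problems.* Springer, New York.

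[4] Cabuzel, C.; Pietrus, A.; Burnet, S. (2015) "Local convergence of exact and inexact Newton's methods for subanalytic variational inclusions", *Revista de Matemática: Teoría y Aplicaciones* **22**(1).

[5] Cibulka, R.; Dontchev, A.L.; Geoffroy, M.H. (2015) "Inexact Newton methods and Dennis–Moré theorems for nonsmooth generalized equations", *SIAM J. Control Optim.* **53**: 1003–1019.

[6] Cibulka, R.; Dontchev, A.L.; Kruger, A.Y. (2018) "Strong metric subregularity of mappings in variational analysis and optimization", *J. Math. Anal. Appl.* **457**: 1247–1282.

[7] Davis, D.; Drusvyatskiy, D.; Kakade, S.; Lee, J.D. (2020) "Stochastic subgradient method converges on tame functions", *Found. Comput. Math.* **20**: 119–154.

[8] Drusvyatskiy, D.; Lewis, A.S. (2013) "Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential", *SIAM J. Optim.* **23**: 256–267.

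[9] Gfrerer, H.; Outrata, J.V. (2021) "On a semismooth\* Newton method for solving generalized equations", *SIAM J. Optim.* **31**: 489–517.

[10] Izmailov, A.F. (2014) "Strongly regular nonsmooth generalized equations", *Math. Program.* **147**: 581–590.

[11] Izmailov, A.F.; Kurennoy, A.S.; Solodov, M.V. (2013) "The Josephy–Newton method for semismooth generalized equations and semismooth SQP for optimization", *Set-Valued Var. Anal.* **21**: 17–45.

[12] Josephy, N.H. (1979) "Newton's method for generalized equations", Technical Summary Report 1965, Mathematics Research Center, University of Wisconsin, Madison.

[13] Klatte, D.; Kummer, B. (2002) *Nonsmooth Equations in Optimization.* Kluwer, Dordrecht.

[14] Kummer, B. (1988) "Newton's method for non-differentiable functions", in: J. Guddat et al. (Eds.) *Advances in Mathematical Optimization*, Akademie-Verlag, Berlin: 114–125.

[15] Qi, L. (1993) "Convergence analysis of some algorithms for solving nonsmooth equations", *Math. Oper. Res.* **18**: 227–244.

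[16] Robinson, S.M. (1980) "Strongly regular generalized equations", *Math. Oper. Res.* **5**: 43–62.

[17] Scholtes, S. (2012) *Introduction to Piecewise Differentiable Equations.* Springer, New York.
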